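# LINEAR SOLVES DO NOT ACCELERATE PARALLEL MATRIX SPLITTING: A WORST-CASE LOWER BOUND FOR SYMMETRIC COPOSITIVE COMPLEMENTARITY PROBLEMS WITH MANY SECOND-ORDER CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider symmetric linear second-order cone complementarity problems with $\|M\|\le L$ whose associated quadratic is at least $-\Delta$ on the cone. With suitable parameters, the regularized parallel matrix-splitting method of Wang and Lin reaches backward error $\varepsilon$ in $O(\Lambda)$ iterations, where $\Lambda=L\Delta/\varepsilon^2$. We prove that $\Omega(\Lambda)$ rounds are necessary, even for strictly copositive $M$. The bound applies to all randomized algorithms that access $M$ by solving exactly, in each round, an arbitrary linear system in vectors $x^1,\dots,x^r$ and their images under $M$. It holds for large $\Lambda$ and every product of $m$ cones, provided the total number of such vectors is at most $cm/(\Lambda\log m)$. Thus, for $m\ge C\Lambda^2\log\Lambda$, a bounded number of Newton, Gauss–Newton or interior-point steps per iteration cannot improve the order of the worst-case iteration count.

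**Key words:** *matrix-splitting, Newton method, lower complexity bound, copositive matrix, second-order cone complementarity problem*

**Mathematics Subject Classification:** *90C33, 90C60, 65F10*

## 1 Introduction

We study the linear second-order cone complementarity problem (LSOCCP)

$$\text{find } z\in\mathbb R^n \text{ such that } z\in\mathcal K,\quad Mz+q\in\mathcal K,\quad z^T(Mz+q)=0. \tag{1.1}$$

The matrix $M$ is symmetric, and $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$, where $\mathcal K^l=\{(x,y)\in\mathbb R\times\mathbb R^{l-1}: x\ge\|y\|\}$. The solutions of (1.1) are the KKT points over $\mathcal K$ of

$$f(z):=\tfrac12z^TMz+q^Tz .$$

We call $z$ an *$\varepsilon$-solution* if it solves (1.1) with $q$ replaced by some $q'$ with $\|q'-q\|\le\varepsilon$. Let $\mathcal P(L,\Delta)$ be the set of pairs $(M,q)$ with spectral norm $\|M\|\le L$ and $\inf_{\mathcal K}f\ge-\Delta$. Put $\Lambda:=L\Delta/\varepsilon^2$.

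Many methods for (1.1) solve a linear system involving $M$ at each iteration. Examples are the smoothing Newton [4], semismooth Newton [5], Gauss–Newton [6] and interior-point [7] methods. Matrix-splitting methods use cheaper subproblems. Hayashi et al. [2] introduced them for (1.1), and Zhang and Yang [3] proved linear convergence for positive definite $M$. Wang and Lin [1] gave a regularized parallel method with explicit subproblems, and analyzed its accumulation points for copositive $M$. One may ask how many iterations this explicitness costs.

Known lower bounds do not answer the question. Carmon et al. [8] proved an $\Omega(\varepsilon^{-2})$ bound for smooth nonconvex minimization, and Zhou et al. [9] extended it to parallel algorithms. Their functions are not quadratic. The preprint [10] obtains this order for constrained problems accessed through derivative and proximal oracles. The bounds in [11, 12] count matrix–vector products for eigenvalue problems and linear systems. Slow examples such as [13, 14] concern particular families of Newton-type methods. Finding KKT points of quadratic programs is CLS-complete [15], but this concerns exponentially small errors and gives no unconditional bound.

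In this paper, we show that the explicitness costs only a constant factor in the worst case when there are many cones. The method of [1] needs $O(\Lambda)$ iterations on $\mathcal P(L,\Delta)$. We prove a matching lower bound (Theorem 5.1) with the following features.

- A round may solve any linear system in vectors $x^1,\dots,x^r$ and their images under $M$, however indefinite or ill-conditioned it is. A Newton step counts as one round, and so does a whole Krylov basis.
- The algorithm may be randomized and highly parallel. It may use up to $cm/(\Lambda\log m)$ vectors in total, with unlimited computation between rounds.
- The hard matrices are uniformly strictly copositive, so the hypotheses of [1, Theorem 3.2] hold. The cone sizes are arbitrary, so the classical linear complementarity problem is included.

To our knowledge, no such bound was known for algorithms with access to linear solves.

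The proof uses a chain of variables, as in [8]. Each link is hidden in a spiked Gaussian matrix, as in [11]. Our spikes are sparse and nonnegative. That nonlinear iterations recover such spikes better than linear ones is known from [16, 17], and limits for a class of first-order iterations appear in [18]. The main new difficulty is that the solution of a linear system depends on the whole matrix. We handle it with a determinant weight of Kac–Rice type [19] and a mean-field approximation in the spirit of [20].

Section 2 reviews the method of [1] and defines the model. Section 3 constructs the hard instances. Section 4 bounds what a round can achieve, and Section 5 proves the lower bound.

## 2 Regularized Parallel Method and Linear-System Queries

We use Algorithm 3.1 of [1] with the following parameters. Here $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$, which is explicit and separates over the cones.

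**Algorithm 2.1.** Set $z^0=0$ and choose a strictly decreasing sequence with $0<\delta_k\le L/(k+1)$. For $k=0,1,\dots$, set

$$z^{k+1}=\frac1{L+\delta_k}\,\Pi_{\mathcal K}(Lz^k-Mz^k-q).$$

The next bound is a standard consequence of descent.

**Lemma 2.1.** *If $(M,q)\in\mathcal P(L,\Delta)$, one of the first $2\lceil18\Lambda\rceil$ iterations produces an $\varepsilon$-solution.*

*Proof.* Put $d^k=z^{k+1}-z^k$ and $F_k=f(z^k)+\frac{\delta_k}2\|z^k\|^2$. The point $z^{k+1}$ minimizes over $\mathcal K$ an $L$-strongly convex majorant of $f+\frac{\delta_k}2\|\cdot\|^2$ that is exact at $z^k$. Hence $F_k-F_{k+1}\ge\frac L2\|d^k\|^2$, as in [1, Lemma 3.1]. It follows that $\sum_k\|d^k\|^2\le2\Delta/L$ and $\|z^{k+1}\|^2\le2(k+1)\Delta/L$.

The point $z^{k+1}$ solves (1.1) with $q'=q+\delta_kz^{k+1}+(LI-M)d^k$. Let $R=\lceil18\Lambda\rceil$, and choose $k\in[R,2R)$ with the smallest $\|d^k\|$. Then $\|q'-q\|\le3\sqrt{2L\Delta/R}\le\varepsilon$. $\square$

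A *query of width $r$* consists of matrices $A_0,A_1\in\mathbb R^{rn\times rn}$ and a vector $b\in\mathbb R^{rn}$. It specifies the system

$$\big(A_1(I_r\otimes M)+A_0\big)X=b,\qquad X=(x^1,\dots,x^r)\in(\mathbb R^n)^r. \tag{2.1}$$

If the system is nonsingular, the answer is $X$ together with $Mx^1,\dots,Mx^r$. Otherwise the answer is "singular".

An *algorithm* knows $\mathcal K,q,L,\Delta,\varepsilon$ and makes one query per *round*. Its queries and its output are measurable functions of these data, a random seed and the earlier answers. Its *total width* is the sum of the widths of its queries. Each of the following takes one round.

- A matrix–vector product has width one ($A_1=0$, $A_0=I$).
- A Newton or interior-point system $(D_1M+D_2)x=b$, with $D_1,D_2$ computed from the current iterate, has width one.
- A Gauss–Newton system with Jacobian $D_1M+D_2$ has width two.
- A Krylov basis $b,Mb,\dots,M^{r-1}b$, with or without a known preconditioner, has width $r$.
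- Several independent systems form one block diagonal query, and their widths add.

## 3 Hard Instances for Symmetric LSOCCP

Below, $g$ and $G$ denote a vector and a matrix with independent standard Gaussian entries. We use the following facts; see [21] for (F1), (F2) and (F4).

- **(F1)** A 1-Lipschitz function of $g$ has variance at most 1. It deviates from its mean by $a$ in a given direction with probability at most $e^{-a^2/2}$. Also $\mathbb E\|G\|\le\sqrt N+\sqrt{N'}$ for $G\in\mathbb R^{N\times N'}$.
- **(F2)** (Chevet) If $D$ lies in the unit ball, then $\mathbb E\sup_{x,y\in D}x^TGy\le C\,\mathbb E\sup_{x\in D}g^Tx$.
- **(F3)** (Anderson [22]) $\Pr(\|Hg+v\|\le a)\le\Pr(\|Hg\|\le a)$ for every matrix $H$ and vector $v$.
- **(F4)** (Hanson–Wright) If $x$ has independent centered entries in $[-1,1]$, then
$$\Pr(|x^THx-\mathbb Ex^THx|>a)\le2\exp\big(-c\min\{a^2/\|H\|_F^2,\ a/\|H\|\}\big).$$

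Fix a small absolute constant $p\le1/100$, and put

$$\gamma=p^{1/3},\qquad \sigma=12\log(1/p),\qquad \eta=1/400 .$$

We take $p$ so small that

$$2504\,\gamma\sigma^2\le1 \tag{3.1}$$

and that Lemma 3.1 holds. From now on, $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. The integer $N$ always exceeds a sufficiently large constant of this kind.

Let $d=pN$ and $e=d^{-1/2}(1,\dots,1)^T\in\mathbb R^N$. For $x\in\mathbb R^N$ write $|x|_*=\max\{\|x\|,\|x\|_1/\sqrt d\}$. Take independent vectors $\xi_1,\dots,\xi_T\in\{0,1\}^N$ with independent Bernoulli$(p)$ entries. Take also $N\times N$ Gaussian matrices $G_1,\dots,G_{T-1}$, independent of these and of each other. Put

$$u_i=\frac{\xi_i}{\sqrt d},\qquad E_i=\frac{4G_i}{\gamma\sqrt N},\qquad Y_i=4u_iu_{i+1}^T+E_i .$$

For $x=(x_1,\dots,x_T)\in(\mathbb R^N)^T$, let $s_i=e^Tx_i$ and $a_i=u_i^Tx_i$. Define $(M,q)$ by

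$$f(x)=\sum_{i=1}^T\Big(\tfrac12\|x_i\|^2+100s_i^2-400s_i\Big)-4a_1-\sum_{i=1}^{T-1}x_i^TY_ix_{i+1}. \tag{3.2}$$

The only random quantity in $q$ is $u_1$.

**Lemma 3.1.** *With probability at least $1-Te^{-cN}$, the following hold for all $i$ and all $x,y\in\mathbb R^N$:*

$$\tfrac12\le\|u_i\|^2\le2,\qquad\|G_i\|\le3\sqrt N,\qquad|x^TE_iy|\le\eta|x|_*|y|_* . \tag{3.3}$$

*Proof.* The first two bounds follow from Hoeffding's inequality and (F1). Let $D=\{x:|x|_*\le1\}$ and $b=\sqrt{2\log(1/p)}$. Splitting the entries of $g$ at level $b$ gives

$$\mathbb E\sup_{x\in D}g^Tx\le b\sqrt d+\big(N\,\mathbb E(|g_1|-b)_+^2\big)^{1/2}\le(b+1)\sqrt d,$$

because $\mathbb E(|g_1|-b)_+^2\le e^{-b^2/2}=p$. By (F1) and (F2), with probability at least $1-e^{-d/2}$, the supremum of $x^TE_iy$ over $D\times D$ is at most $p^{1/6}(b+1)$ times a constant independent of $p$. This is at most $\eta$ for small $p$. $\square$

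**Lemma 3.2.** *Suppose that (3.3) holds, and consider (3.2) on $\mathbb R_+^{TN}$.*

(i) *We have $\|M\|\le L_0:=17+200/p+24/\gamma$. For $x\ge0$, we have $x^TMx\ge\frac12\|x\|^2$ and $f(x)\ge-500T$.*

(ii) *Every $\eta$-solution satisfies $\|x_T\|\le24$ and $u_T^Tx_T\ge1$.*

*Proof.* (i) The matrix $M$ is block tridiagonal, with diagonal blocks $I+200ee^T$, and $\|Y_i\|\le8+12/\gamma$. This gives the norm bound. For $x\ge0$ we have $0\le a_i\le s_i$ and $|x_i|_*^2\le\|x_i\|^2+s_i^2$. Therefore

$$x^TMx\ge\sum_i\big((1-2\eta)\|x_i\|^2+(192-2\eta)s_i^2\big).$$

In particular, $f(x)\ge\sum_i(95s_i^2-404s_i)\ge-500T$.

(ii) Put $a_0=1$, $a_{T+1}=0$, $\pi_i=200(s_i-2)$ and $\kappa=\max_i|x_i|_*$. An $\eta$-solution satisfies

$$w_i:=x_i+\pi_ie-4(a_{i-1}+a_{i+1})u_i-\omega_i\ge0,\qquad x_i^Tw_i=0 .$$

Here $\omega_i$ collects $E_{i-1}^Tx_{i-1}$, $E_ix_{i+1}$ and the perturbation of $q$. Thus $|y^T\omega_i|\le\eta(2\kappa+1)|y|_*$ for all $y$.

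Suppose that $\kappa\ge1$, and choose $i$ with $|x_i|_*=\kappa$. The equation $x_i^Tw_i=0$ gives

$$\|x_i\|^2+200s_i^2\le400s_i+8\kappa s_i+3\eta\kappa^2\le400+164s_i^2+(\tfrac14+3\eta)\kappa^2 .$$

Hence $(\frac34-3\eta)\kappa^2\le400$. In all cases, therefore, $\kappa\le24$ and $|y^T\omega_i|\le|y|_*/8$.

We show by induction that $a_i\ge1$. Suppose that $a_{i-1}\ge1$ and $a_i<1$. Since $e^Tu_i=\|u_i\|^2$ and $|u_i|_*\le2$,

$$0\le u_i^Tw_i\le1+(\pi_i-4)\|u_i\|^2+\tfrac14 .$$

Thus $\pi_i\ge1$. Let $y$ be the part of $x_i$ outside the support of $u_i$. Complementarity gives $y^Tw_i=0$, so

$$\|y\|^2+e^Ty\le y^T\omega_i\le(\|y\|+e^Ty)/8 .$$

It follows that $e^Ty<1$. Then $s_i=a_i+e^Ty<2$ and $\pi_i<0$, which is a contradiction. $\square$

Now let $\mathcal K$ have $m\ge TN$ factors. Write $z=(x,y)$, where $x$ collects the first coordinates of the first $TN$ cones and $y$ collects all other coordinates. Extend (3.2) by adding $\frac12\|y\|^2$. Lemma 3.2(i) then holds on $\mathcal K$.

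**Lemma 3.3.** *If $(x,y)$ is an $\eta/2$-solution of the extended problem, then $x$ is an $\eta$-solution of (3.2) on $\mathbb R^{TN}_+$.*

*Proof.* Fix one of the first $TN$ cones. Denote the corresponding blocks of $z$ and $Mz+q'$ by $(\bar x,\bar y)$ and $(\bar w,\bar y+\bar r)$, where $\bar r$ is a part of $q'-q$. Both blocks lie in the cone, and they are orthogonal. So $\bar w\ge0$ and

$$\bar x\bar w=-\bar y^T(\bar y+\bar r)\le\bar x\|\bar r\| .$$

Whenever $\bar x>0$, we can therefore make $\bar w$ zero by changing the corresponding entry of $q'$ by at most $\|\bar r\|$. Together these changes have norm at most $\eta/2$. $\square$

## 4 Analysis of the Linear Subproblems

This section treats a single hidden vector. We write $P_V$ for the orthogonal projector onto a subspace $V$, and $P_V^\perp=I-P_V$. Suppose that $u=\xi/\sqrt d$, where $\xi$ has independent entries in $\{0,1\}$. Hoeffding's inequality and a $\frac12$-net of the unit sphere of a fixed subspace $V$ give

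$$\Pr\big(\|P_V(u-\mathbb Eu)\|>a\big)\le5^{\dim V}e^{-a^2d/2}. \tag{4.1}$$

We need two more facts.

- **(F5)** (Hypercontractivity [23]) A polynomial $\Phi$ of degree at most $D$ satisfies $(\mathbb E\Phi(g)^2)^{1/2}\le3^D\,\mathbb E|\Phi(g)|$.
- **(F6)** (Sign conditions [24]) A family of $s$ polynomials of degree at most $D$ in $l$ variables realizes at most $(CDs)^l$ sign vectors in $\{-1,0,1\}^s$.

We first show that affine maps cannot remove the noise from a sparse signal. This remains true if some parameters of the map are chosen with knowledge of the signal.

**Lemma 4.1.** *Let $u=\xi/\sqrt d$, where the $\xi_j$ are independent Bernoulli$(p_j)$ variables with $\sum_jp_j^2\le16p^2N$. Let $g$ be independent of $u$, and let $0\le\beta\le2\gamma\sqrt N$. Let $a(\theta)\in\mathbb R^N$ and $H(\theta)\in\mathbb R^{N\times N}$ be fixed polynomials of degree at most two in $\theta\in\mathbb R^l$. With probability at least $1-N^{8l}e^{-cN}$, every vector of the form $x=a(\theta)+H(\theta)(\beta u+g)$ satisfies $|u^Tx|\le50\gamma\|x\|$.*

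*Proof.* Put $\mu=\mathbb Eu$, $\bar u=u-\mu$ and $y=(\beta\bar u+g)/\sqrt N$. Then $\|\mu\|\le4\sqrt p$ and $\|\bar u\|\le p^{-1/2}$. After redefining $a$ and $H$, we have $x=a(\theta)+H(\theta)y$. We may assume that $\|g\|\le2\sqrt N$, so that $\|y\|\le C$.

To normalize $x$, introduce a scalar parameter $\theta_0$. For $\vartheta=(\theta_0,\theta)$ consider the subspace

$$\Gamma_\vartheta=\{(y',s,\theta_0(s\,a(\theta)+H(\theta)y')):y'\in\mathbb R^N,\ s\in\mathbb R\}.$$

The entries of its projector lie in $[-1,1]$. They are rational functions of $\vartheta$ of degree $O(N)$, with a positive denominator. Compare them with all multiples of $N^{-4}$ in $[-1,1]$, and choose one parameter for each sign vector. By (F6), we obtain a fixed set $\Theta$ of at most $N^{8(l+1)}$ parameters whose projectors approximate all the others within $N^{-2}$ in norm.

Rescale a nonzero $x$ of the stated form to have unit norm. Then $(y,1,x)$ lies in some $\Gamma_\vartheta$. Hence some member of $\Theta$, with scaled coefficients $a$ and $H$, admits $x',y',s$ such that

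$$x'=sa+Hy',\qquad\|x'-x\|\le1/N,\qquad\|y'-y\|\le1/N. \tag{4.2}$$

Fix this member. It suffices to show that, outside an event of probability $e^{-cN}$, every unit vector $x$ satisfying (4.2) obeys the claimed bound. The extra factor $N^8$ in the union bound is absorbed by decreasing $c$.

Choose a constant $b$ with $20\log5/b^2\le p^2/4$. Split the singular value decomposition of $P_{\operatorname{span}\{a\}}^\perp H$ as $H_1+H_2$, where $H_1$ contains the singular values larger than $b$. Let $U$ be the row space of $H_1$, and put $U'=\operatorname{span}\{a\}+\operatorname{range}H_1$. Then $x'=x''+H_2y'$ with $x''\in U'$. By orthogonality, the vectors $x''$, $H_1y'$ and $H_2y'$ have norm at most 2. So (4.2) implies

$$\|P_Uy\|\le3/b,\qquad\|H_2y\|\le3. \tag{4.3}$$

If $\dim U\ge20N/b^2$, the first inequality has probability at most $e^{-cN}$, by (F3) and (F1) applied conditionally on $u$. If $\|H_2\|_F\ge5\sqrt N$, the same holds for the second inequality, because $\|H_2\|\le b$.

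In the remaining case,

$$|\mathbb E\,\bar u^TH_2\bar u|\le\|H_2\|_F\Big(\sum_jp_j^2\Big)^{1/2}\Big/d\le20 .$$

By (4.1), (F4) and (F1), respectively, outside an event of probability $e^{-cN}$ we have

$$\|P_{U'}\bar u\|\le\sqrt p,\qquad|\bar u^TH_2\bar u|\le21,\qquad|\bar u^TH_2g|\le\sqrt{pN}.$$

Consequently,

$$|u^Tx|\le\|\mu\|+|\bar u^Tx''|+|\bar u^TH_2y|+\frac CN\le7\sqrt p+42\gamma+\frac CN\le50\gamma .\qquad\square$$

We now fix the setting for the rest of this section. Let $N'\in\{N,2N\}$. For $x\in\mathbb R^n$, let $v(x)\in\mathbb R^N$ and $w(x)\in\mathbb R^{N'}$ be its subvectors on two fixed disjoint sets of coordinates. Let the symmetric matrix $M$ depend on $Z\in\mathbb R^{N\times N'}$ through

$$x^TMx=x^TM_0x+2\alpha\,v(x)^TZw(x), \tag{4.4}$$

where $M_0$ and $\alpha$ are fixed. Then $Mx$ depends on $Z$ only through $Zw(x)$ and $Z^Tv(x)$.

Fix a deterministic algorithm of total width at most $k$, where $1\le k\le p^4N/2$. The *record* of a round consists of $X$ and all vectors $Zw(x^j)$ and $Z^Tv(x^j)$, or of the word "singular". It determines the answer. Let $V_t$ and $W_t$ be the spans of all $v(x^j)$ and all $w(x^j)$ in the first $t$ rounds. The records of these rounds confine $Z$ to the affine space

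$$\mathcal F_t=Z+\{P_{V_t}^\perp DP_{W_t}^\perp:D\in\mathbb R^{N\times N'}\}.$$

If all queries are matrix–vector products, the conditional law of a Gaussian $Z$ on $\mathcal F_t$ is Gaussian. Linear solves change this law, but only by a factor of low degree in rank-one directions.

**Lemma 4.2.** *Let $Z$ be standard Gaussian. Given the first $t$ records, $Z$ has a density on $\mathcal F_t$ proportional to $e^{-\|Z\|_F^2/2}|\Phi(Z)|$. Here $\Phi$ is a nonzero polynomial, depending on the records, whose degree is at most $2k$ on every line in $\mathcal F_t$ with a rank-one direction.*

*Proof.* Initially $\Phi=1$. We show that a round of width $r$ multiplies $\Phi$ by a polynomial of degree at most $2r$ on such lines.

Condition on the earlier records. This fixes the query and the current affine space $\mathcal F$. If the determinant of (2.1) vanishes identically on $\mathcal F$, nothing is learned. Otherwise it is almost surely nonzero, and the new record is a rational map

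$$o(Z)=(X,\ Z\mathbf w,\ Z^T\mathbf v),$$

where $\mathbf v$ and $\mathbf w$ have columns $v(x^j)$ and $w(x^j)$. By (4.4), the same $X$ solves (2.1) at every point of

$$\mathcal F'=\{Z'\in\mathcal F:Z'\mathbf w=Z\mathbf w,\ Z'^T\mathbf v=Z^T\mathbf v\}.$$

So the fiber of $o$ through $Z$ is $\mathcal F'$, apart from the null subset where (2.1) is singular. Let $\mathcal H$ and $\mathcal H'$ be the direction spaces of $\mathcal F$ and $\mathcal F'$. The map $\mathcal L(D)=(D\mathbf w,D^T\mathbf v)$ on $\mathcal H$ has kernel $\mathcal H'$.

Outside a null set, $o$ has its maximal rank. Its image is semialgebraic of that dimension, and so is a finite disjoint union of smooth semialgebraic manifolds [24]. The preimage of each manifold differs from its interior by a null set. Hence, near almost every point, $o$ is a submersion into one of these manifolds $\Sigma$.

Suppose that the derivative of $o$ sends $D\in\mathcal H$ to $(\dot X,\dot B_1,\dot B_2)$. The product rule gives

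$$\mathcal L(D)=(\dot B_1-Z\dot{\mathbf w},\ \dot B_2-Z^T\dot{\mathbf v}),$$

where $\dot{\mathbf v},\dot{\mathbf w}$ are read from $\dot X$. Thus the derivative has kernel $\mathcal H'$. Its inverse, from the tangent space of $\Sigma$ to $\mathcal H\ominus\mathcal H'$, is

$$(\dot X,\dot B_1,\dot B_2)\longmapsto\mathcal L^\dagger(\dot B_1-Z\dot{\mathbf w},\ \dot B_2-Z^T\dot{\mathbf v}). \tag{4.5}$$

These two spaces and the pseudoinverse $\mathcal L^\dagger$ depend only on the record. Along the fiber, (4.5) is therefore affine in $Z$.

Replacing $Z$ by $Z+s\,ab^T$ adds to (4.5) $s$ times a map that depends only on the $2r$ numbers $b^T\dot{\mathbf w}$ and $a^T\dot{\mathbf v}$. This map has rank at most $2r$, so the determinant of (4.5) has degree at most $2r$ in $s$. By the coarea formula, conditioning on $o$ restricts the previous density to $\mathcal F'$ and multiplies it by the absolute value of this determinant. $\square$

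**Lemma 4.3.** *Put $J=N^{4k}$. Let $\Phi$ be a polynomial of degree at most $2k$ in at most $N$ variables, with $\mathbb E|\Phi(g)|=1$. If $\|y\|\le N$, then*

$$|\Phi(y)|\le J,\qquad J^{-1}\le\mathbb E|\Phi(g+y)|\le J .$$

*Proof.* By the three-term recurrence, the normalized Hermite polynomial of degree $j$ is bounded at $s$ by $(1+|s|)^j$. The Hermite expansion of $\Phi$ has at most $(N+1)^{2k}$ terms. The Cauchy–Schwarz inequality and (F5) give, for every $x$,

$$|\Phi(x)|\le\big(3\sqrt{N+1}\,(1+\|x\|)\big)^{2k}.$$

Both upper bounds follow, since $\mathbb E\|g\|^{2k}\le(N+2k)^k$. For the lower bound, apply the upper bound to the normalization of $\Phi(\cdot+y)$ with shift $-y$. $\square$

These lemmas yield the main result of this section.

**Theorem 4.4.** *Let $Z=uh^T+G$, where $u=\xi/\sqrt d$, the entries of $\xi$ are independent Bernoulli$(p)$ variables, $G$ is independent of $\xi$, and $h$ is fixed with $\|h\|\le2\gamma\sqrt N$. Then, for each $t\ge0$,*

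$$\Pr\Big(\|P_{W_t}h\|^2\le5000\gamma d\ \text{ and }\ \|P_{V_{t+1}}u\|>50\gamma\Big)\le N^{40k}e^{-cN}.$$

*Proof.* Write $V=V_t$, $W=W_t$ and $\tau=\|P_Wh\|^2$. Write also $P_W^\perp h=\beta\hat h$, where $\beta\ge0$ and $\hat h$ is a unit vector in $W^\perp$. Put $\Pi(Z)=Z-P_V^\perp ZP_W^\perp$, and decompose

$$Z=\Pi(Z)+Z^\circ+y\hat h^T,\qquad y=P_V^\perp Z\hat h .$$

The three terms are mutually orthogonal. Let $\mathcal S$ consist of $Z^\circ$ and the first $t$ records.

*Step 1: the likelihood.* For any vector $u\in\mathbb R^N$, let $\Pr_u$ be the law under which $Z=uh^T+G$. Let $\varphi$ be the standard Gaussian density on $V^\perp$. Moving $y$ along a line moves $Z$ in a rank-one direction. By Lemma 4.2, under $\Pr_0$ the conditional density of $y$ given $\mathcal S$ is $\varphi(y)|\Phi(y)|$, with $\Phi$ as in Lemma 4.3.

Put $\chi=\Pi(Z)h$ and

$$\ell(u)=\exp\Big(u^T\chi-\frac\tau2\|u\|^2-\frac{\beta^2}2\|P_Vu\|^2\Big).$$

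The density of $\Pr_u$ with respect to $\Pr_0$ is

$$\exp\big(u^TZh-\tfrac12\|u\|^2\|h\|^2\big)=\ell(u)\,\frac{\varphi(y-\beta P_V^\perp u)}{\varphi(y)} .$$

Hence the law of $(\mathcal S,y)$ under $\Pr_u$ is

$$\Pr\nolimits_0(d\mathcal S)\ \ell(u)\,\varphi(y-\beta P_V^\perp u)\,|\Phi(y)|\,dy. \tag{4.6}$$

The likelihood ratio of $\mathcal S$ is thus $\ell(u)\Psi(u)$, where $\Psi(u)=\int\varphi(y-\beta P_V^\perp u)|\Phi(y)|\,dy$. Since $\beta\le\sqrt N$, Lemma 4.3 gives

$$J^{-1}\le\Psi(u)\le J\qquad(\|u\|\le\sqrt N). \tag{4.7}$$

*Step 2: domination by a product measure.* Let $\nu_0$ be the prior law of $u$. For $\mu\in[0,d^{-1/2}]^N$, consider the product measure

$$\nu(u)\propto\nu_0(u)\exp\Big(u^T(\chi-\beta^2P_V\mu)-\frac\tau2\|u\|^2\Big).$$

By Brouwer's theorem we can choose $\mu$, as a function of $\mathcal S$, so that $\nu$ has mean $\mu$. Completing the square gives

$$\nu_0(u)\ell(u)\propto\nu(u)\exp\big(-\tfrac12\beta^2\|P_V(u-\mu)\|^2\big).$$

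The last factor is at most 1. Since $\mathbb E_\nu\|P_V(u-\mu)\|^2\le k/d$, Jensen's inequality shows that its $\nu$-mean is at least $e^{-k/p}\ge J^{-1}$. By (4.6), (4.7) and Lemma 4.3, the conditional density of $(u,y)$ given $\mathcal S$ is therefore at most

$$J^3\,\nu(u)\,\varphi(y-\beta P_V^\perp u)\qquad\text{on }\{\|y\|\le N\}. \tag{4.8}$$

The event $\|y\|>N$ has probability at most $e^{-N}$, because $\|y\|\le\|Z\|$. We discard it.

*Step 3: the marginals of $\nu$.* Put $p_j=\sqrt d\,\mu_j$. We show that, outside an event of probability $N^{14k}e^{-cN}$,

$$\tau\le5000\gamma d\quad\Longrightarrow\quad\sum_jp_j^2\le16p^2N. \tag{4.9}$$

Let $u$ be the true signal, and put $\zeta=\Pi(G)h$ and $\zeta'=\beta^2P_V(u-\mu)$. Then $\chi=\tau u+\beta^2P_Vu+\zeta$. The log-odds of $p_j$ thus exceed those of $p$ by at most

$$\frac\tau{2d}+\frac{\zeta_j+\zeta_j'}{\sqrt d}. \tag{4.10}$$

By (4.1) and (4.8), we have $\|P_V(u-\mu)\|^2\le p^3/9$ outside an event of probability $J^35^ke^{-cN}$. In that case at most $p^2N$ indices satisfy $\zeta'_j>\sqrt d/3$.

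To treat $\zeta$, fix $u$ and put $s=\lfloor p^3N\rfloor$. For an index set $S$ of size $s$, let $b_S=\sigma\mathbf 1_S/\sqrt d$. Then

$$R_S:=\frac{\ell(u+b_S)}{\ell(u)}=\exp\Big(b_S^T\zeta-\frac\tau2\|b_S\|^2-\frac{\beta^2}2\|P_Vb_S\|^2\Big).$$

The variable $R_S\Psi(u+b_S)/\Psi(u)$ is a likelihood ratio, so it has mean one under $\Pr_u$. By (4.7), $\mathbb E_uR_S\le J^2$.

Suppose that $\tau\le5000\gamma d$ and that at least $p^2N$ indices satisfy $\zeta_j>\sqrt d/3$. For a uniformly random $s$-subset $S$ of these indices, $\|\mathbb E\mathbf 1_S\|^2\le ps$ and $\operatorname{Cov}(\mathbf 1_S)\preceq I$. Hence some such subset has $\|P_V\mathbf 1_S\|^2\le ps+k\le2ps$. For this subset, (3.1) gives

$$\log R_S\ge s\big(\sigma/3-2500\gamma\sigma^2-4\gamma^2\sigma^2\big)\ge s\big(4\log(1/p)-1\big).$$

There are at most $(6/p^3)^s$ index sets of size $s$. By Markov's inequality and a union bound, the supposed event has probability at most $J^2(18p)^s\le J^2e^{-s}$.

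Outside these events, if $\tau\le5000\gamma d$, then (4.10) is at most 1 for all but $2p^2N$ indices. Whenever (4.10) is at most 1, we have $p_j\le3p$. Thus $\sum_jp_j^2\le11p^2N$, which proves (4.9).

*Step 4: the next round.* Given $\mathcal S$, the next query is fixed and $M=M(y)$ is affine in $y$. Suppose that its system is nonsingular at some point $y_0$, chosen as a function of $\mathcal S$. Regard $y-y_0$ and $\hat h$ as vectors in $\mathbb R^n$. By (4.4),

$$M(y)x^j=M(y_0)x^j+\theta_j(y-y_0)+\theta_j'\hat h$$

for some scalars $\theta_j,\theta'_j$. Every solution of (2.1) therefore satisfies

$$X=\big(A_1(I_r\otimes M(y_0))+A_0\big)^{-1}\Big(b-A_1\big(\theta_j(y-y_0)+\theta'_j\hat h\big)_{j=1}^r\Big).$$

A vector in $V_{t+1}$ is a vector in $V$ plus a linear combination of the $v(x^j)$. So it has the form $a(\theta)+H(\theta)y$, with at most $3r+\dim V\le3k$ parameters. The polynomials $a$ and $H$ have degree at most two and are determined by $\mathcal S$. If the system is singular for every $y$, the same holds with $H=0$.

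Under the probability law on the right of (4.8), we can write $y=P_V^\perp(\beta u+g)$, with $u\sim\nu$ and $g$ independent of $u$. Whenever $\sum_jp_j^2\le16p^2N$, Lemma 4.1 applies to this law. By (4.8), the conditional probability that $\|P_{V_{t+1}}u\|>50\gamma$ and $\|y\|\le N$ is then at most $J^3N^{24k}e^{-cN}$. Adding the exceptional probabilities completes the proof. $\square$

## 5 Lower Bound for Symmetric LSOCCP

**Theorem 5.1.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal K$ be any product of $m\ge2$ second-order cones. Suppose that $\Lambda=L\Delta/\varepsilon^2\ge1/c_0$ and that the integer $Q$ satisfies*

$$1\le Q\le\frac{c_0\,m}{\Lambda\log m}.$$

*Then there is a probability distribution on $\mathcal P(L,\Delta)$ such that:*

(i) *every instance satisfies $z^TMz\ge c_0L\|z\|^2$ for all $z\in\mathcal K$;*

(ii) *every randomized algorithm of Section 2 with at most $c_0\Lambda$ rounds and total width at most $Q$ outputs an $\varepsilon$-solution with probability at most $\exp(-c_0m/\Lambda)$.*

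*Proof.* Put

$$T=\Big\lfloor\frac{\Lambda}{500\cdot800^2L_0}\Big\rfloor,\qquad N=\lfloor m/T\rfloor,\qquad k=Q+1 .$$

For small $c_0$, we have $T\ge c_0\Lambda+2$ and $N\ge m/(2\Lambda)$. Moreover, $k\log m\le4c_0N$. Hence $N$ is large and $k\le p^4N/2$.

Take the extended instance of Section 3, and multiply $M$ by $L/L_0$ and $q$ by $800\varepsilon$. Suppose that (3.3) holds. By Lemma 3.2(i), the scaled instance satisfies (i) and $\|M\|\le L$. Its objective is at least $-500T(800\varepsilon)^2L_0/L\ge-\Delta$ on $\mathcal K$.

An $\varepsilon$-solution of the scaled instance is a positive multiple of an $\eta/2$-solution of the unscaled one. By Lemmas 3.2 and 3.3 and by (3.1), it satisfies $x_T\ne0$ and

$$u_T^Tx_T\ge\|x_T\|/24>50\gamma\|x_T\|. \tag{5.1}$$

The required distribution is the law of the scaled instance conditioned on (3.3). We first analyze the unconditioned law. Fix the seed, and add a last round in which the algorithm multiplies its output by $M$. There are now at most $T-1$ rounds, of total width at most $k$. Let $V_{i,t}\subseteq\mathbb R^N$ be the span of the $i$-th groups $x_i$ of all solution vectors in the first $t$ rounds. Define the events

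$$\mathcal E_t:\qquad\|P_{V_{i,t}}u_i\|\le50\gamma\quad\text{for all }i\ge t+1 .$$

The event $\mathcal E_0$ always holds.

Fix $t\ge0$ and $i\ge t+2$. Condition on all $u_j$ with $j\ne i$ and all $G_j$ with $j\notin\{i-1,i\}$. This fixes $q$, because $i\ge2$. The matrix $M$ now has the form (4.4), with

$$Z=\frac{\gamma\sqrt N}4\,[\,Y_{i-1}^T\ \ Y_i\,]=u_ih^T+G,\qquad h=\gamma\sqrt N\,(u_{i-1},u_{i+1}).$$

For $i=T$, the second block is omitted. If $\|u_{i\pm1}\|^2\le2$, then $\|h\|\le2\gamma\sqrt N$. Also $W_t\subseteq V_{i-1,t}\times V_{i+1,t}$, so on $\mathcal E_t$ we have

$$\|P_{W_t}h\|^2\le2\gamma^2N(50\gamma)^2=5000\gamma d .$$

Apply Theorem 4.4 and sum over $i$ and $t$. The probability that (3.3) holds and $\mathcal E_{T-1}$ fails is at most $T^2N^{40k}e^{-cN}$. Since $T,N\le m$ and $k\log m\le4c_0N$, this is at most $e^{-cN/2}$ for small $c_0$.

The last group of the output lies in $V_{T,T-1}$. So (5.1) is impossible on $\mathcal E_{T-1}$. By Lemma 3.1, the event (3.3) has probability at least $\frac12$. The conditional success probability is therefore at most $2e^{-cN/2}\le\exp(-c_0m/\Lambda)$, if $c_0$ is small enough. $\square$

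**Corollary 5.2.** *There is an absolute constant $C$ such that the following holds for $\Lambda\ge C$, $r\ge1$ and $m\ge Cr\Lambda^2\log(r\Lambda)$. Among algorithms of width at most $r$ per round, the least number of rounds that gives an $\varepsilon$-solution with probability at least $\frac12$ on every strictly $\mathcal K$-copositive instance in $\mathcal P(L,\Delta)$ is $\Theta(\Lambda)$. Algorithm 2.1 attains this order with one matrix–vector product per round.*

*Proof.* Apply Lemma 2.1, and Theorem 5.1 with $Q=\lfloor r\Lambda\rfloor$. $\square$

We add three remarks.

First, the bound also holds for the natural residual. If $z^+=\Pi_{\mathcal K}(z-(Mz+q)/L)$ and $L\|z^+-z\|\le\varepsilon/2$, then $z^+$ is an $\varepsilon$-solution. Computing $z^+$ takes one more round.

Second, the bound applies to block successive overrelaxation as in [2, 3], although that method reads entries of $M$. Assign the first cones to the odd groups $x_1,x_3,\dots$ and the next cones to the even groups. All entries of $M$ within each of these two classes are deterministic. On the hard instances, a sweep in the natural order can thus be simulated with two matrix–vector products.

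Third, the bound on $Q$ is optimal for these instances up to a factor $O(\log m)$. Their random part is block tridiagonal, so $3N=O(m/\Lambda)$ products in a single round reveal $M$.

## 6 Conclusions

We have shown that the regularized parallel matrix-splitting method has the optimal order of worst-case iteration count for symmetric strictly copositive problems with sufficiently many cones. This remains true when competing methods solve arbitrary linear systems involving $M$, as long as their total width is at most $c_0m/(\Lambda\log m)$.

The theorem makes no claim for the positive semidefinite subclass or for the relative residue used in the experiments of [1]. It does not cover general methods that read all entries of $M$ or solve complementarity subproblems involving $M$ exactly. For the orthant, total width $m$ reveals the matrix. We do not know whether other instances keep the bound valid up to total width $cm$.
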